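# Regretless relief distribution with trucks and drones for all waiting-time objectives at once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surveillance drones can shorten a relief operation by showing which villages need no supplies, but the resulting rerouting may make people wait longer. In the relief distribution problem (RDP) of Neugebauer, Otto and Schmidt, a policy is *regretless* if its makespan never exceeds that of the optimal truck-only plan. We ask how competitive in makespan such a policy can be if it must also protect the delivery times of that plan. We assume that drones are at least as fast and as numerous as trucks, and that vehicles can turn around on roads.

Consider $k$ trucks, at most $n\ge 2k$ damaged villages, and sufficient drone capacity. We show that the best competitive ratio of a policy that never delays the $j$-th delivery, for any $j$, is
$$\min\Big\{n/k,\ 2^{\sqrt{2\log_2 n+(\log_2 k)^2}}\Big\},$$
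up to factors polylogarithmic in $n$. Such a policy is no worse than the truck-only plan under every nondecreasing symmetric objective. Protecting only sums of convex nondecreasing waiting costs gives $\Theta(\log(n/k))$, and protecting each individual village gives $\Theta(n/k)$. We also determine the dependence on drone capacity. For bounded drone speed, the lower bounds persist against a full-information benchmark that must itself protect every village.

## 1 Introduction

After a disaster, a planner cares about when the operation ends, while the affected population cares about when supplies arrive. There is no agreed way to aggregate arrival times. The average, the latest arrival, convex deprivation costs, and the number of villages supplied within a deadline are all reasonable choices [4, 8]. A new technology is easiest to justify if it makes none of them worse.

Neugebauer, Otto and Schmidt [9] introduced the *relief distribution problem (RDP)* to study such risks for surveillance drones. Trucks must supply an initially unknown set of damaged villages. Drones can inspect villages but cannot supply them. The policy OPTIMISTIC of [9] is 2-competitive for the makespan, yet it can finish later than trucks would without any drones. This led the authors to *regretless* policies, which never finish later. They ask whether regretlessness is compatible with the best competitive ratio, and they name other objectives and fairness as directions for further work.

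We study this compatibility question when regret is also measured by delivery times. Our central requirement is that, at every moment, at least as many damaged villages have been supplied as under the truck-only plan. We call this *rank-regretlessness*. It is equivalent to having no regret under any nondecreasing objective that treats villages symmetrically.

Our main finding is that the price of this guarantee grows faster than every power of $\log n$ but, for a fixed number of trucks, more slowly than every power of $n$. Here $n$ bounds the number of damaged villages. For one truck and sufficiently fast drones, the best competitive ratio is
$$2^{\sqrt{2\log_2 n}\,\pm\,O(\log\log n)}.$$

We make three contributions, for fleets whose drones are at least as fast and as numerous as their trucks.

- We design a rank-regretless policy, RETRACE, and prove a lower bound. Together with two simpler upper bounds, they determine the best competitive ratio up to polylogarithmic factors for every such fleet.
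- We determine the best ratio up to absolute constants for a weaker guarantee (convex waiting costs) and a stronger one (no village is delayed).
- For bounded drone speed, we show that missing information alone can cause these losses.

As a by-product, we obtain nearly matching bounds on how long a single vehicle's tour must be in order to optimize an arbitrary nondecreasing symmetric function of arrival times.

Section 2 reviews related work and Section 3 states the problem. Section 4 presents the results, Section 5 contains the analysis, and Section 6 concludes. Two proofs are deferred to the Appendix.

## 2 Literature review

The closest study is [9], which analyzes competitive and drone-impact ratios for the makespan. Otto et al. [10] analyze a truck and a drone under unknown road damage. Bampis et al. [2] study online routing with known locations and unknown release times. These papers do not protect the delivery times of a reference plan.

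For relief routing without drones, Campbell, Vandenbussche and Hermann [4] consider the maximum and the average arrival time, and examine the additional routing cost that these objectives cause. Our Corollary 3 treats the same question for all nondecreasing symmetric objectives.

Golovin et al. [7] and Farhadi, Toriello and Tetali [5] construct one route that approximates all monotone symmetric norms of the arrival times within a constant factor. Friggstad and Swamy [6] bound each customer's delay relative to its distance from the depot. We allow no loss relative to a given plan, and this exactness produces the new growth rate.

Three of our ingredients have earlier sources:

- The counting in Lemma 4 is a variant of the logarithmic estimate for nearest-neighbor tours [11].
- Concatenating round trips of geometrically growing length goes back to Blum et al. [3].
- Logarithmically many phases with geometrically decreasing populations are familiar from minimum latency routing [1, 12]. They underlie our bounds for convex costs.

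To the best of our knowledge, the bounds for rank-regretlessness are new even for one vehicle and full information.

## 3 The relief distribution problem with protected delivery times

### 3.1 Relief distribution under uncertain damage

We use the model of [9]. The road network is a connected undirected graph with positive edge lengths that satisfy the triangle inequality. Its nodes are a depot $v_0$ and a nonempty set $C$ of villages. The villages in $D\subseteq C$ are damaged. There are $k=k^t$ trucks of speed 1 and $k^d$ drones of speed $\alpha$, all starting and ending at $v_0$.

Every village must be visited by some vehicle, and every damaged village by a truck. The status of a village becomes known to all vehicles at its first visit. The makespan is the time at which the last vehicle returns, and $\mathrm{OPT}$ is its minimum when $D$ is known in advance.

Let $\mathrm{TSP}_{i,j}(W)$ be the least makespan for visiting $W$ with $i$ trucks and $j$ drones. The policy TRUCKONLY drives tours attaining $\mathrm{TSP}_{k,0}(C)$. Ties, including the directions of the tours, are broken by an arbitrary fixed rule.

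### 3.2 Three forms of regretlessness

We call TRUCKONLY the *reference*. For $v\in D$, let $a(v)$ and $b(v)$ be the times of the first truck visit under the reference and under a given policy, respectively. Write $a_{(j)}$ and $b_{(j)}$ for the $j$-th smallest of these times.

**Definition 1.** A policy whose makespan never exceeds that of the reference is

- *convex-regretless* if $\sum_{v\in D} f(b(v))\le\sum_{v\in D} f(a(v))$ for all convex nondecreasing $f$;
- *rank-regretless* if $b_{(j)}\le a_{(j)}$ for all $j$;
- *village-regretless* if $b(v)\le a(v)$ for all $v\in D$.

Each condition must hold on every instance.

Each guarantee implies the one above it. The first covers total waiting time, all $\ell_p$-norms and the time of the last delivery. The second covers all nondecreasing symmetric objectives, including quantiles and the number of missed deadlines. The third covers all nondecreasing objectives.

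Let $\sigma_{\rm conv}(n)$, $\sigma_{\rm rank}(n)$ and $\sigma_{\rm vill}(n)$ be the best competitive ratios of deterministic policies with the respective guarantee. The ratio compares the makespan with $\mathrm{OPT}$, over instances with $|D|\le n$.

### 3.3 Discussion of assumptions

*Fleet.* We assume $\alpha\ge1$ and $k^d\ge k$ throughout. The *relative drone capacity* is $\mu=\alpha k^d/k\ge1$.

*Motion.* Vehicles may wait or reverse direction anywhere, including inside an edge. Our lower bounds allow these moves as well.

*Resources.* As in [9], there are no service times, capacities or range limits, and policies may solve routing problems exactly.

## 4 Overview of main results

All logarithms are binary, and all hidden constants are absolute. Put
$$\Phi=2^{\sqrt{2\log n+\log^2k}}.$$

**Theorem 1.** *Let $\alpha\ge1$, $k^d\ge k$ and $n\ge2k$. The following bounds hold.*

| Ratio | Lower bound | Upper bound |
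|---|---|---|
| $\sigma_{\rm conv}(n)$ | $\Omega(\min\{\mu,\ \log(n/k)\})$ | $O(\min\{\mu,\ \log(n/k)\})$ |
| $\sigma_{\rm rank}(n)$ | $\Omega(\min\{\mu,\ n/k,\ \Phi/\sqrt{\log n}\})$ | $O(\min\{\mu,\ n/k,\ \Phi\log^3n\})$ |
| $\sigma_{\rm vill}(n)$ | $\Omega(\min\{\mu,\ n/k\})$ | $O(\min\{\mu,\ n/k\})$ |

*With the term $\mu$ omitted, the upper bounds hold for every deterministic truck-only policy as the reference.*

The idea behind the middle row is as follows. A truck may leave its route only if it compensates for each delivery it misses. RETRACE drives one truck *backward* along its route. At selected villages it serves nearby villages ahead of schedule, and each surplus lasts until the truck has collected the next one.

Each additional level of surplus halves the proportion of times at which this maneuver can start. At level $h$, the surplus can grow by a factor $k2^h$. Hence $H$ levels suffice once $\prod_{h\le H}k2^h\ge n$, and the resulting ratio is about $k2^H\approx\Phi$. The lower bound uses the same sequence of numbers as the sizes of damaged clusters.

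The benchmark $\mathrm{OPT}$ is not itself required to protect delivery times. For bounded $\alpha$, imposing this requirement does not remove the loss.

**Theorem 2.** *Under the assumptions of Theorem 1, replace $\mathrm{OPT}$ by the least makespan of a village-regretless full-information schedule. Then all three lower bounds, divided by $\alpha$, remain valid.*

The analysis also has a consequence that does not involve drones.

**Corollary 3.** *Consider one vehicle, a depot and at most $n$ customers in a metric space, where $n\ge 2$. Every nondecreasing symmetric function of the arrival times is minimized by a tour that is $O(2^{\sqrt{2\log n}}\log^3n)$ times as long as a shortest tour. For some metric and some such function, every minimizing tour is $\Omega(2^{\sqrt{2\log n}}/\sqrt{\log n})$ times as long.*

## 5 Competitive ratio analysis

Section 5.1 collects basic relations. Sections 5.2 and 5.3 prove the upper bounds, and Section 5.4 constructs worst-case instances.

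### 5.1 Notation and basics

Put $t_0=\mathrm{TSP}_{0,k^d}(C)$ and $T=\mathrm{TSP}_{k,0}(D)$. Reassigning tours between vehicles, as in [9, Lemmata 1 and 2], gives
$$T\le\mathrm{OPT},\qquad t_0\le2\,\mathrm{OPT},\qquad t_0\le\mathrm{TSP}_{k,0}(C)\le\Big(1+\alpha\Big\lceil \frac{k^d}{k}\Big\rceil\Big)\mathrm{OPT}\le3\mu\,\mathrm{OPT}.\tag{1}$$
Thus every policy in Definition 1 is $3\mu$-competitive. Also, every damaged village lies within distance $T/2$ of the depot.

Assign each $v\in D$ to a truck that visits it at time $a(v)$ under the reference. We call these the truck's *own* villages.

Define
$$B_1=1,\qquad B_{h+1}=k2^hB_h.$$
For $n\ge2$, let $H\ge1$ be determined by $B_H<n\le B_{H+1}$.

**Lemma 1.** *We have $\Phi/2\le k2^H\le2\Phi$ and $H\le1+\sqrt{2\log n}$.*

*Proof.* With $\kappa=\log k$, we have $2\log B_{h+1}+\kappa^2=(h+\kappa)^2+h$. Therefore
$$(H-1+\kappa)^2\le2\log n+\kappa^2\le(H+1+\kappa)^2,$$
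which gives both claims. ∎

### 5.2 RDP policies: HANDOVER and HALVING

All our policies have two stages.

- *First stage.* Until time $t_0$, the trucks follow the reference while the drones inspect all villages and return.
- *Second stage.* Now $D$, and hence the whole run of the reference, is known. The policy computes a new *continuation* for the trucks. It adopts this continuation if it finishes earlier than the reference, and otherwise keeps the reference.

The makespan therefore never exceeds that of the reference. It remains to construct short continuations with the required guarantees. None of them uses the optimality of the reference.

For $s\ge2t_0$, *releasing a truck at $s$* means the following. The truck follows its route until $t_0$ or until its last own delivery at or before $s$, whichever is later. It then drives to the depot, where it arrives by time $s+T/2$. Let $U(s)$ be the number of damaged villages with $a(v)>s$.

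**Lemma 2 (HANDOVER).** *For every $s\ge2t_0$, there is a continuation with $b(v)\le a(v)$ for all $v\in D$ and makespan at most $s+(2U(s)/k+3)T$.*

*Proof.* At least half of the trucks have at most $2U(s)/k$ own villages after time $s$. Release these trucks at $s$, but let them visit their remaining own villages on the way to the depot, in the original order and along shortest paths. No delivery is delayed, and they arrive by time $s+T/2+2U(s)T/k$.

These trucks now share the $k$ tours attaining $T$, at most two each. All of $D$ is served by time $s'=s+(2U(s)/k+5/2)T$. Release the other trucks at $s'$. ∎

**Lemma 3 (HALVING).** *If $|D|\le n$ and $n\ge 2k$, there is a continuation that satisfies the convex inequalities of Definition 1 and has makespan at most $2t_0+(3\lceil\log(n/k)\rceil+5)T$.*

*Proof.* Among the times $s=2t_0+3iT$, $i=0,1,\dots$, take the first with $U(s)\le k$ or $U(s+3T)\ge U(s)/2$. Then $i\le\lceil\log(n/k)\rceil$. If $U(s)\le k$, apply Lemma 2.

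Otherwise, release all trucks at $s$ and let them drive the tours attaining $T$. Villages with $a(v)\le s$ are not delayed. The others are served by time $s+3T/2$, while their mean reference time is at least $s+3T/2$. Jensen's inequality gives the claim. ∎

By (1), Lemma 3 and Lemma 2 with $s=2t_0$ prove the upper bounds $O(\log(n/k))$ and $O(n/k)$ in Theorem 1.

### 5.3 The policy RETRACE

Let $|D|\le n$ with $n\ge2$. Fix a closed tour through $D\cup\{v_0\}$ and a number $\Gamma>0$ that is at least its length. We construct a continuation that leaves the reference unchanged until time $\Gamma$. Rescale so that $\Gamma=1$, and put
$$J=\lceil\log n\rceil,\qquad W_h=2B_{h+1}\quad(1\le h\le H),\qquad\Lambda=4(H+1)(H+2).$$

#### 5.3.1 Cells and markers

Give each point of $D\cup\{v_0\}$ one position in $[0,1)$ along the fixed tour. The *scales* are $2^{-J},\dots,1/2,1$. The *cells* of scale $x$ are the intervals $[ix,(i+1)x)$. A truck at a point of such a cell can *sweep* it in time at most $2x$: it visits all damaged villages of the cell and comes back to that point.

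Order $D\cup\{v_0\}$ by reference time, with $a(v_0)=0$ and ties broken arbitrarily. Let $\rho_h(u)$ be the smallest scale below 1 at which the cell of $u$ contains at least $W_h$ villages that come after $u$. Put $\rho_h(u)=1$ if there is no such scale.

**Lemma 4.** *There are a truck and nested sets of* markers *$\mathcal M_1\supseteq\dots\supseteq\mathcal M_H\ni v_0$ with the following properties.*

1. *$\mathcal M_1$ consists of $v_0$ and all own villages of the truck.*
2. *Any $2B_h$ consecutive own villages include a member of $\mathcal M_h$.*
3. *$\sum_{u\in\mathcal M_h}\rho_h(u)\le7\cdot2^hHJ$.*

*Proof.* If $\rho_h(u)=x>2^{-J}$, then $u$ is among the last $W_h$ villages of its cell of scale $x/2$. There are $2/x$ such cells, so the villages with $\rho_h(u)=x$ contribute at most $2W_h$ to $\sum_{u\in D}\rho_h(u)$. The smallest scale contributes at most $n2^{-J}\le1$. Hence this sum is at most $3JW_h$.

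Define the score $g(u)=\sum_{h=1}^H\rho_h(u)/W_h$. The total score of $D$ is at most $3HJ$. Choose a truck whose own villages have total score at most $3HJ/k$.

Split its own villages, in time order, into blocks of size $B_h$, possibly leaving an incomplete block at the end. Let $\mathcal M_h$ consist of $v_0$ and the village of least score in each complete block, taking the earliest in case of ties. Since $B_h$ divides $B_{h+1}$, these sets are nested. Properties 1 and 2 are immediate.

Finally, $\rho_h(u)\le W_hg(u)$, and the minimum score of a block is at most its average. Thus
$$\sum_{u\in\mathcal M_h}\rho_h(u)\le1+\frac{W_h}{B_h}\cdot\frac{3HJ}{k}=1+6\cdot2^hHJ.\qquad∎$$

#### 5.3.2 Choosing the time to turn around

Fix the truck and markers of Lemma 4. For a time $t\ge0$, define:

- $u_h$, the last member of $\mathcal M_h$ with $a(u_h)\le t$;
- $y_h=t-a(u_h)$, the time since that marker;
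- $z_h>0$, the time from $t$ to the next member of $\mathcal M_h$, or $\infty$ if there is none.

Both $y_h$ and $z_h$ are nondecreasing in $h$. Put $z_{H+1}=\infty$.

A village served early counts as surplus only until its reference time. We therefore avoid times at which the reference is about to exhaust a cell. For every $h$ and every cell of scale $x<1$ with at least $W_h$ villages, let $e$ be the reference time of its $W_h$-th last village. Let $Z$ be the union of $[0,1]$ and all the intervals $[e-\Lambda x,\,e+\Lambda x]$. Writing $|\cdot|$ for total length, we have
$$|Z|\le1+2\Lambda HJ\le3\Lambda HJ.$$

**Lemma 5.** *There is a time $t<\tau:=20\cdot2^H\Lambda H^2J$ such that $t\notin Z$ and*
$$y_h\le\frac{H}{H+1}\,z_h\quad\text{and}\quad\Lambda\rho_h(u_h)\le z_h\qquad\text{for all }h\le H.\tag{2}$$

*Proof.* The reference times of $\mathcal M_h$ split $[0,\infty)$ into left-closed *$h$-intervals*. Each $h$-interval lies in one $(h+1)$-interval.

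Put $\beta=H/(2H+1)$. For a bounded $h$-interval $I$ that starts at marker $u$, call its initial half-open segment of length $\beta\max\{0,|I|-\Lambda\rho_h(u)\}$ its *head*. The head of the unbounded interval is the whole interval. Since $y_h+z_h=|I|$, every time in the head satisfies (2) for this $h$.

Let $A_{H+1}=[0,\tau)$. For $h=H,\dots,1$, let $A_h$ be the part of $A_{h+1}$ that lies in heads of $h$-intervals. By downward induction, $A_{h+1}$ meets every $h$-interval $I$ in an initial segment. The intersection of two initial segments is the shorter one, so
$$|A_h\cap I|\ge\beta\big(|A_{h+1}\cap I|-\Lambda\rho_h(u)\big).$$
Summing over $I$ and using Lemma 4 gives
$$|A_h|\ge\beta\big(|A_{h+1}|-7\Lambda2^hHJ\big).$$
Now $\beta<1/2$ and $\beta^H=2^{-H}(1+\frac1{2H})^{-H}>2^{-H-1}$. Hence
$$|A_1|>2^{-H-1}\tau-7\Lambda H^2J=3\Lambda H^2J\ge|Z|.$$
Any $t\in A_1\setminus Z$ has the required properties. ∎

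#### 5.3.3 The backward route

Fix a time $t$ from Lemma 5. Note that $t>1$, because $t\notin Z$. If $z_1=\infty$, the chosen truck has no own villages left. It drives back to $u_1$ and sweeps the cell of scale 1, which contains all of $D$. Assume from now on that $z_1<\infty$.

The *ordinary checkpoints* are those numbers in $[z_1,\Lambda/2)$ that equal some $z_h$, or equal $\Lambda x$ for some scale $x$. The *final checkpoint* is $z^*=\max\{z_1,\Lambda/2\}$.

For a checkpoint $z$, let $h(z)$ be the largest $h$ with $z_h\le z$. For ordinary $z$, let $x(z)$ be the smallest scale with $\Lambda x(z)>z$. Put $x(z^*)=1$. By (2), $z_1\ge\Lambda2^{-J}$, and therefore
$$x(z)\le2z/\Lambda\qquad\text{for every checkpoint }z.\tag{3}$$

**The continuation RETRACE.** From time $t$, the chosen truck follows its route backward. It processes the checkpoints in increasing order. For checkpoint $z$, it continues back to $u_{h(z)}$ and sweeps that marker's cell of scale $x(z)$. The other trucks follow the reference until the final sweep ends. Then all trucks return to the depot.

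**Lemma 6.** *Under RETRACE, $b_{(j)}\le a_{(j)}$ for all $j$, and the trucks return by time $O(2^H\log^3n)\,\Gamma$.*

*Proof.* If $z_1=\infty$, no delivery is delayed and only Step 4 is needed.

*Step 1: the sweep for checkpoint $z$ ends by time $t+z$.* The checkpoints up to $z$ consist of at most $H$ numbers $z_h$ and part of a geometric sequence with ratio 2. Their sum is at most $(H+2)z$. By (3), their sweeps take total time at most
$$4(H+2)z/\Lambda=z/(H+1).$$
By (2), the backward travel takes time at most $y_{h(z)}\le Hz/(H+1)$. The two bounds add up to $z$.

*Step 2: each ordinary sweep creates a lasting surplus.* Let $z$ be ordinary, and write $h=h(z)$ and $x=x(z)\le1/2$. By (2),
$$\Lambda\rho_h(u_h)\le z_h\le z<\Lambda x.$$
Since cells are nested, the swept cell contains at least $W_h$ villages that come after $u_h$. The reference time $e$ of its $W_h$-th last village thus satisfies
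$$e\ge a(u_h)=t-y_h\ge t-\Lambda x.$$
As $t\notin Z$, this forces $e>t+\Lambda x$. The sweep therefore visits at least $W_h$ villages whose reference times exceed $t+\Lambda x$.

*Step 3: the number of deliveries never falls behind.* Consider a time $t+\zeta$ with $\zeta\geq 0$. A village with $a(v)\le t+\zeta$ can be unserved only if it is an own village of the chosen truck with $a(v)>t$. If $\zeta<z_1$, there is no such village. If $\zeta\ge z^*$, all of $D$ has been served, by Step 1.

Otherwise, let $z$ be the last checkpoint with $z\le\zeta$, and again write $h=h(z)$ and $x=x(z)$. The next checkpoint is at most $\min\{z_{h+1},\Lambda x\}$, so
$$\zeta<z_{h+1}\qquad\text{and}\qquad\zeta<\Lambda x.$$
By the first inequality, at most $W_h$ own villages have reference times in $(t,t+\zeta]$. For $h<H$ this follows from property 2 of Lemma 4, and for $h=H$ from $n\le W_H$.

By the second inequality and Steps 1 and 2, at least $W_h$ villages with $a(v)>t+\zeta$ have already been served. These compensate for all missed deliveries. Hence $b_{(j)}\le a_{(j)}$ for all $j$.

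*Step 4: the makespan.* The backward travel takes time at most $t$, and all sweeps together take at most $\Lambda$. The final sweep ends by time $2\tau+\Lambda$, and returning to the depot at most doubles this. By Lemma 1, $\tau=O(2^HH^4J)=O(2^H\log^3n)$. ∎

The online policy uses $\Gamma=\max\{t_0,kT\}\le2k\,\mathrm{OPT}$, and takes $\max\{|D|,2\}$ for $n$. By Lemmata 1 and 6, it is $O(\Phi\log^3n)$-competitive. Choosing the faster of RETRACE and HANDOVER at time $t_0$ completes the upper bounds of Theorem 1.

### 5.4 Lower bounds for any regretless policy

#### 5.4.1 Lane graphs

A *lane graph* is built in three steps.

1. Take $2k$ identical paths, called *lanes*, that share only their initial node $v_0$ and have positive integer edge lengths. Their other nodes are *stops*. Join the far ends in pairs by *closing edges* of length $1/k$, which gives $k$ cycles.
2. Add further edges between stops, called *links*. The result is the *skeleton*.
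3. Subdivide the $k$ cycles into edges of a common length $\eta$, smaller than every link length. All nodes other than $v_0$ are villages.

In our constructions every link is a shortest path between its ends, so the triangle inequality holds.

The reference must drive the $k$ cycles. Indeed, let each cycle contain $p$ villages. A tour through $p'\ge1$ villages has length at least $(p'+1)\eta$. To attain makespan $(p+1)\eta$, every truck must visit exactly $p$ villages using $p+1$ edges of length $\eta$, so its tour is one of the cycles.

Call the $k$ lanes that the reference traverses first, and their stops, *active*. Giving an active stop *weight* $w$ means damaging the *cluster* of $w$ consecutive villages of its lane that ends at the stop. We choose $\eta$ after the weights, so $\varepsilon=2|D|\eta$ can be arbitrarily small. We always take $\varepsilon<1/(2k)$.

**Lemma 7.** *In a lane graph, the following hold.*

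1. *For any motion of the trucks, there are $k$ unit-speed walks in the skeleton, starting at $v_0$, such that a stop whose cluster is first entered at time $t$ is reached by time $t+\varepsilon$.*
2. *Suppose the lanes have length $M\ell$ with $\ell\ge1$ and $1\le M\le\mu$, every village is within distance $5\ell$ of $v_0$, and $T\le16\ell$. Then $\mathrm{OPT}\le16\ell$.*

*Proof.* For the first claim, insert a round trip to the stop whenever a truck first enters a cluster. This delays each truck by at most $\varepsilon$ in total. Then join its consecutive stop visits by shortest paths.

For the second claim, divide each cycle, of length at most $3M\ell$, equally among $\lfloor k^d/k\rfloor\ge k^d/(2k)$ drones. A drone needs time at most $6M\ell/\mu\le6\ell$ for its piece, and at most $10\ell$ to get there and back. ∎

#### 5.4.2 Lower bound on $\sigma_{\rm rank}$

Fix an integer $R\ge0$. Put $\ell=2^R$ and $N=\lfloor\ell/(R+1)\rfloor\ge1$, and let $M$ be an integer with $1\le M\le\min\{\mu,kN\}$.

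**Definition 2.** In the lane graph $\mathcal G(R,M)$, each lane has a stop labeled $(j,r)$ for every *lap* $j=1,\dots,M$ and *layer* $r=1,\dots,R+1$. Its distance from $v_0$ along the lane is
$$s(j,r)=(j-1)\ell+2^{r-1}.$$
Partition the laps into at most $k$ *groups* of at most $N$ consecutive laps. There are two kinds of links.

- A *rung* of length $1/k$ joins any two stops with the same label, unless a closing edge already joins them.
- A *shortcut* of length 2 joins the stops $(j,r)$ and $(j',r)$ of one lane if $j\neq j'$ lie in the same group, or if $r=R+1$. When $R=0$, shortcuts between consecutive laps are omitted.

We use two coordinates. The distance $s$ along a lane is unchanged by rungs and closing edges. The *position* $s\bmod\ell$ is also unchanged by shortcuts.

**Lemma 8.** *In $\mathcal G(R,M)$, we have $\mathrm{OPT}\le16\ell$ for any weights.*

*Proof.* The start and end of any lap can be reached from $v_0$ within distance $\ell+2$, using the first lap and a shortcut. Hence every village is within distance $2\ell+3\le5\ell$ of $v_0$.

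Assign one truck to each group. It drives one lap of its group on an active lane and returns, which takes time at most $3\ell+4$. At each layer it makes a round trip through all active stops of its group in that layer. Each label costs at most 2 for a shortcut and 1 for rungs, so these trips take at most $3N(R+1)\le3\ell$. The clusters add at most $\varepsilon\le1$. Thus $T\le11\ell$, and Lemma 7 applies. ∎

**Lemma 9.** *Give every active stop in layer $r$ weight $B_r$. If $b_{(j)}\le a_{(j)}$ for all $j$, then the last delivery occurs no earlier than $M\ell/2$.*

*Proof.* Number the labels $q=1,2,\dots$ in order of $s$, and write $w(q)$ for their weights. Let $q=0$ denote the depot. By time $s(q)$, the reference has made $k\sum_{q'\le q}w(q')$ deliveries.

Take the walks of Lemma 7. Their arrival times are multiples of $1/k$, each $s(q)$ is an integer, and $\varepsilon<1/k$. Hence
$$\text{by time }s(q),\text{ the walks reach stops of total weight at least }k\sum_{q'\le q}w(q').\tag{4}$$

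We prove by induction that, until time $s(q)$, the walks move forward along the $k$ active lanes, one on each. Suppose this holds for $q$, and put $\gamma=s(q+1)-s(q)$. By (4), the walks must reach new weight at least $k\,w(q+1)$ during the next $\gamma$ time units. Consider one walk in this period.

*Case 1: it completes no shortcut.* It can reach a label beyond $q$ only by moving forward along one lane for the entire period. It then gains at most $w(q+1)$, and otherwise it gains nothing.

*Case 2: it completes a shortcut.* Then $\gamma\ge2$, so label $q$ lies in a layer $r\le R$ and $\gamma=2^{r-1}$. The walk starts at position $2^{r-1}$ and travels less than $2^{r-1}$ along lanes. Its position stays in the open interval $(0,2^r)$, so it meets only layers $1,\dots,r$.

Stops with different labels are at distance at least 1, so the walk meets at most $\gamma$ new labels. Each label has $k$ active stops. The walk therefore gains at most
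$$k2^{r-1}B_r<B_{r+1}=w(q+1).$$

Consequently, all $k$ walks must move forward, on distinct active lanes. This completes the induction. The last stops are first reached at time $M\ell$, so their clusters are not entered before time $M\ell-\varepsilon\ge M\ell/2$. ∎

Given $n\ge2k$, choose
$$R=\max\{H-3,0\},\qquad M=\big\lfloor\min\{\mu,\,n/k,\,kN\}\big\rfloor.$$
If $R=0$, then $|D|=kM\le n$. Otherwise,
$$|D|\le2kMB_{R+1}\le k^22^{R+1}B_{R+1}\le B_{R+3}=B_H<n.$$
Lemmata 8 and 9 give $\sigma_{\rm rank}(n)\ge M/32$. By Lemma 1,
$$kN\ge k2^{H-4}/H=\Omega(\Phi/\sqrt{\log n}).$$
This proves the lower bound on $\sigma_{\rm rank}$ in Theorem 1.

*Proof of Corollary 3.* For the upper bound, apply Lemma 6 with $k=1$, a minimizing tour as the reference, and $\Gamma$ equal to the shortest tour length. Then skip repeated visits.

For the lower bound, take the instance above with $k=1$ and $\mu$ large, and restrict the metric to $D\cup\{v_0\}$. Use the objective $\max_jb_{(j)}/a_{(j)}$, whose minimum is at most 1. Lemma 9 applies to every minimizing tour, while a shortest tour has length at most $16\ell$. ∎

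#### 5.4.3 Lower bounds on $\sigma_{\rm vill}$ and $\sigma_{\rm conv}$

**Lemma 10.** *For $n\ge 2k$, we have $\sigma_{\rm vill}(n)=\Omega(\min\{\mu,n/k\})$.*

*Proof.* Put $M=\lfloor\min\{\mu,n/(2k)\}\rfloor$, and choose $R\ge1$ with $N\ge M$. In $\mathcal G(R,M)$, damage only the active stops of layers $R$ and $R+1$. Then $|D|=2kM\le n$. The reference serves $k$ of these stops at each time $\ell/2,\ell,\dots,M\ell$, at positions that alternate between $\ell/2$ and 0.

Suppose the trucks have followed the active lanes until one of these times, or until time 0. To reach one of the next $k$ damaged stops on time, a truck must change its position by $\ell/2$ in time $\ell/2$. It cannot wait, reverse or use a link, and moving backward does not lead to these stops. So it moves forward along its lane and serves just one of them. All $k$ trucks are needed.

By induction, the last delivery occurs at time $M\ell$. Lemma 8 gives a ratio of at least $M/16$. ∎

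**Lemma 11.** *For $n\ge2k$, we have $\sigma_{\rm conv}(n)=\Omega(\min\{\mu,\log(n/k)\})$.*

*Proof.* See Appendix A.1. ∎

This completes the proof of Theorem 1. Theorem 2 is proved in Appendix A.2.

## 6 Conclusions and future research directions

The cost of promising that drones will do no harm depends sharply on what counts as harm. With one truck and sufficient drone capacity, protecting convex waiting costs loses a logarithmic factor in makespan. Protecting every symmetric objective loses about $2^{\sqrt{2\log n}}$, and protecting every village loses a linear factor. For planners, the convex guarantee is the most attractive of the three. It covers the usual deprivation costs, and HALVING adds it to any existing truck plan with a single replanning step.

Several questions remain open. The bounds on $\sigma_{\rm rank}$ differ by a factor $O(\log^{7/2}n)$. We have not treated drones that are slower or fewer than the trucks, nor determined the best ratio when only the makespan is protected. Our worst-case networks are not planar in general, so road networks may admit better bounds. Finally, it would be useful to know the exact trade-off when deliveries may be late by a small prescribed factor.

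## Appendix A: Proofs omitted in the main text

### A.1 Proof of Lemma 11

Put $M=\lfloor\min\{\mu,\log_{200}(n/k)\}\rfloor$. We may assume $M\ge2$, since every competitive ratio is at least 1.

Write $\|x\|$ for the distance from $x$ to the nearest integer. This function is subadditive. If $j\ge1$ and $i$ is the integer nearest to $j\sqrt2$, then
$$\|j\sqrt2\|=\frac{|2j^2-i^2|}{j\sqrt2+i}\ge\frac1{4j}.\tag{5}$$

*The instance.* Each lane has stops at *levels* $1,\dots,M$, joined by unit edges. Link stops $p$ and $q$ of the same lane and the same parity by an edge of length $\|(p-q)\sqrt2\|$. There are no other links. Give each active stop of level $q$ weight $w_q=200^{M-q}$. Then $|D|\le k\,200^M\le n$. Choose $\eta$ so that $|D|\varepsilon<1/(16M)$.

The odd stops of a lane lie on a closed tour of length at most 1, and so do the even stops. With one truck per active lane, we get $T\le7$. Every village is within distance 5 of the depot. Lemma 7 with $\ell=1$ gives $\mathrm{OPT}\le16$.

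*Lateness.* Take the walks of Lemma 7 for a convex-regretless policy. For each active stop, fix a walk that reaches it first. Let the stop's lateness $\delta$ be that arrival time minus its level. The guarantee for $f(t)=t$ gives
$$\sum_{\text{active stops}}w\,\delta\le|D|\varepsilon<\frac1{16M}.\tag{6}$$

A walk is in *phase* $\nu$ after traversing exactly $\nu$ lane edges, not counting closing edges. The stops it visits in that phase lie on one cycle and have the parity of $\nu$.

Call an active stop of level $p$, first reached in phase $\nu$, *ahead*, *regular* or *behind* according to whether $\nu<p$, $\nu=p$ or $\nu>p$. Always $\delta\ge\nu-p$. So regular stops have $\delta\ge0$, and stops that are behind have $\delta\ge2$. We show that no stop is ahead.

*Parents.* For each level $q$, name its active stops $x(1,q),\dots,x(k,q)$ so that a regular stop carries the index of its walk. This is possible because a walk visits at most one active stop per level in each phase.

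Suppose a stop of level $p$ is ahead and is reached by walk $i$ in phase $\nu$. Then $1\le\nu\le p-2$. Define its *parent* to be $x(i,\nu)$ if that stop is not regular, and $x(i,\nu+1)$ otherwise. If the parent has level $q$ and is not ahead, we claim that
$$\delta(\text{parent})\ge\frac1{4(p-\nu)}\ge\frac1{8(p-q)}.\tag{7}$$

This is clear if the parent is behind. If it is regular, then walk $i$ visits both level $\nu$ and level $p$ in phase $\nu$, and reaches the parent in phase $\nu+1$. The links it uses in phase $\nu$ have total length at least $\|(p-\nu)\sqrt2\|$. Now (5) gives (7).

*Charging.* Levels decrease along parents. Charge each stop that is ahead to its first ancestor that is not ahead, called its *root*.

Suppose the root has level $q$ and lateness $\delta$, and the charged stop has level $q+j$. By (7), $\delta\ge1/(8j)$. The charged stop is reached in phase at least $q-1$, so it is early by at most $j+1\le2j$. Its weighted earliness is therefore at most
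$$2j\cdot200^{-j}w_q\le16j^2\,200^{-j}\,w_q\delta.$$

The children of $x(i,q)$ are reached by walk $i$ in phase $q-1$ or $q$. So every stop has at most two children per level, and by induction at most $3^j$ descendants $j$ levels higher. Since
$$\sum_{j\ge1}16j^2(3/200)^j<\tfrac12,$$
the weighted earliness charged to a root is at most half of its weighted lateness.

If any stop were ahead, its root would have $w\delta\ge1/(8M)$. The sum in (6) would then be at least $1/(16M)$, a contradiction. Hence no active stop of level $M$ is reached before time $M$. The last delivery occurs no earlier than $M-\varepsilon\ge M/2$, and the ratio is at least $M/32$. ∎

### A.2 Proof of Theorem 2

Each of the three lower bounds uses a lane graph with lanes of length $M\ell$ and two further properties. First, the guarantee prevents the last delivery from occurring before time $M\ell/2$. Second, the trucks can serve $D$ within time $16\ell$, each leaving and re-entering the depot by a single lane.

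*The modified graph.* Put $P=16\ell+1$. Split the old depot into $2k$ villages $o_i$, one for each lane. Extend lane $i$ backward from $o_i$ by a path of length $P$, subdivided as before, to an *entrance* $e_i$. Join a new depot to every $e_i$ by an edge of length $\alpha P$, and to every $o_i$ by an edge of length $\alpha P+1$. These depot edges are not subdivided.

A tour through $p$ villages now has length at least $2\alpha P+(p-1)\eta$. Equality requires it to enter and leave through entrances and to use only edges of length $\eta$ in between. As before, the optimal truck-only tours are exactly the $k$ extended cycles. Place the clusters on the lanes that the reference traverses first. The reference reaches the corresponding nodes $o_i$ at time $t_1=\alpha P+P$.

*Online policies.* No vehicle reaches a village before time $P$, so the motion until then does not depend on $D$. If $D=C$, the makespan guarantee forces all trucks to drive the cycles at full speed. Hence, for every $D$, each truck is at distance $P$ along an entrance edge at time $P$.

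From there, it cannot reach any $o_i$ before time
$$\min\{\alpha P+P,\ 2P+\alpha P+1\}=t_1.$$
Shift time by $t_1$, and regard time spent outside the original lane graph as waiting at its depot. This gives a motion in the original graph that satisfies the same guarantee on delivery times. The makespan is therefore at least $M\ell/2$.

*Full information.* The trucks can instead drive directly to the nodes $o_i$ and serve all of $D$ by time $\alpha P+1+16\ell=t_1$. This is before the first reference delivery. They return by time $2\alpha P+P+1$, which is $O(\alpha\ell)$ and less than the reference makespan.

The drones share the subdivided parts of the cycles as in Lemma 7 and need time $O(\ell)$. Each drone tour is at most as long as a cycle, so the drones also return no later than the reference.

This schedule is village-regretless and has makespan $O(\alpha\ell)$. The ratio is thus $\Omega(M/\alpha)$. ∎
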